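# HOW LONG CAN THE WELFARE COST OF SELFISH ADVICE PERSIST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared advisor, such as a large language model (LLM), may serve its own users at the expense of total welfare. Recent work shows that in the volunteer's dilemma the resulting *social welfare gap* can shrink as adoption grows. We determine what adoption guarantees in **every** population game with nonnegative payoffs, with heterogeneous players and arbitrary no regret learning by non-users. We assume that users are representative of the population, that advice eventually settles, and that the advisor may abstain. A selfish advisor with $k$ times the adoption odds of a selfless advisor then delivers at least a $1-1/k$ fraction of its welfare. This is one of three conditions that characterize, up to closure, all continuous welfare curves that games can produce. From the characterization we obtain the exact worst case of the cumulative gap along every increasing adoption path. Selfishness only delays welfare, and the delay solves a scalar differential equation that does not involve the game. Under logistic adoption it grows logarithmically in time. We also prove an optimal inequality that bounds relative inefficiency, accumulated over all adoption levels, by the log ratio of optimal to unadvised welfare. Extensions treat users who may leave, rival advisors, finite populations, and advice that never settles.

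## 1 INTRODUCTION

When many players follow one advisor, its recommendations change the incentives of everyone else. A *selfish* advisor maximizes the payoff of its users, and a *selfless* advisor maximizes the payoff of the whole population. Anonymous (2027) call the difference in total welfare between these benchmarks the social welfare gap. They study the symmetric volunteer's dilemma, with non-users who share one exponential weights score. In the regime where only users volunteer, they prove that the gap is single-peaked in the adoption rate.

That proof rests on closed formulas for one game. Its authors leave open whether the conclusion survives heterogeneous players, competing advisors, and users who join or leave. Related models give little reason for optimism. A coordinated fleet can make traffic less efficient (Battifarano & Qian, 2023), and a larger client share can help or hurt an AI provider depending on the game (Shaki et al., 2026). Moreover, no regret learning need not converge, so a general game may offer no limiting response to analyze. We therefore ask

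*How large can the welfare gap be, and for how long, if nothing is known about the game or about how the other players learn?*

We answer this question exactly. At any one adoption level the gap can be almost all of the optimal welfare, and as a function of adoption it can have any shape. Nevertheless, a large gap cannot persist. Whatever a selfless advisor can achieve, a sufficiently larger selfish advisor can reproduce with a small part of its user base, while its other users collect the benefit. A large gap at one level thus forces the users' payoff to rise at later levels, and this can happen only a limited number of times. Table 1 lists the results.

**Table 1: Main results.**

| Question | Answer | Reference |
|---|---|---|
| Which welfare curves are possible? | Those obeying three conditions | Theorems 3.1, 3.2 |
| Is the gap single-peaked in general? | No, every shape occurs | Corollary 3.1 |
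| How large is the cumulative gap? | Exact worst case for each path | Theorem 4.1 |
| How much relative inefficiency is possible? | Optimal integral bound | Theorem 4.2 |
| Leaving, rivals, finite games, fast advice | Bounds and a counterexample | Propositions 1–3 |

(i) **The adoption law and its converse.** Three conditions link user payoff, selfish welfare, and selfless welfare across adoption levels. Every continuous triple of curves that satisfies them is a limit of triples arising in three-action games.

(ii) **Selfish advice only delays welfare.** If the adoption odds follow a path $\omega(\tau)$, the worst case delay solves $D'=\omega(\tau-D)/\omega(\tau)$. Over a range of log odds of length $L$, the worst case integrated gap is exactly $\log(1+L)$ times the optimal welfare.

(iii) **A budget for inefficiency.** A sharp inequality bounds the relative losses at all adoption levels together by the total relative improvement that advice can bring.

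(iv) **Extensions.** We bound the incentives of users to leave and of rival advisors to deviate. We extend the upper bounds to finite populations, and we show that they can fail when advice never settles.

## 2 GAME AND LEARNING MODEL

### 2.1 Stage Game and Population

A unit mass of players is divided into finitely many types $\theta$, with masses $m_\theta$ and finite action sets. A *state* $x\in X$ lists one action distribution for each type. In state $x$, action $a$ pays type $\theta$ the amount $F_{\theta,a}(x)\in[0,M]$. We assume nothing else about $F$. The average payoff of a group playing $y\in X$ in state $x$ is

$$\langle y,F(x)\rangle:=\sum_\theta m_\theta\sum_a y_{\theta,a}F_{\theta,a}(x).$$

These population games (Sandholm, 2010) include every finite game with nonnegative payoffs under random matching. For example, the volunteer's dilemma in random groups of size $N$ pays $G-c$ for volunteering. It pays $G[1-(1-x)^{N-1}]$ for defecting when a fraction $x$ volunteers.

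A fraction $\rho\in(0,1)$ of each type uses the advisor. The *adoption odds* are $\omega(\rho):=\rho/(1-\rho)$.

### 2.2 No Regret Learners

The game is repeated. Players who receive no advice play, in aggregate, a state $\sigma_t\in X$ determined by the past payoff vectors $F(x_1),\dots,F(x_{t-1})$.

For a bounded sequence $(a_t)$, let $\mathbb A a_t$ be the limit of its time averages along a fixed free ultrafilter. This is the usual long run average whenever that exists. We use only that $\mathbb A$ is linear, is positive, and agrees with the limit on convergent sequences.

**Assumption 1** (No regret). *For every sequence $(x_t)$ and every $y\in X$, we have $\mathbb A\langle y-\sigma_t,F(x_t)\rangle\le0$.*

Any mixture of standard no regret algorithms qualifies (Cesa-Bianchi & Lugosi, 2006). Play need not converge, and we select no equilibrium.

### 2.3 Users and the Shared Advisor

In period $t$ the advisor guides a representative mass $d_t\le\rho$ of players, who follow a shared policy $p_t\in X$. It abstains from advising its other users, who rely on their own learning rule. The state is therefore

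$$x_t=d_tp_t+(1-d_t)\sigma_t .$$

A *plan* is a sequence $\pi=(d_t,p_t)_{t\ge1}$. The system is deterministic, so plans also describe advisors that adapt to feedback.

**Assumption 2** (Advice settles). *The sequence $d_tp_t$ converges.*

Let $\Pi_\rho$ be the set of plans that satisfy Assumption 2 and have $d_t\le\rho$ for all $t$. Both assumptions are in force unless we say otherwise.

**Remark 1** (Abstention). *Suppose $F$ is continuous and the learners always converge to a unique equilibrium response to the limiting advice. Then abstention adds nothing. If $\sigma$ is the response to $(d,p)$, giving all users the policy $[dp+(\rho-d)\sigma]/\rho$ produces the same limit.*

### 2.4 Welfare Benchmarks and the Social Welfare Gap

A plan $\pi\in\Pi_\rho$ gives the following average payoffs to all players, to non-users, and to users:

$$W(\pi):=\mathbb A\langle x_t,F(x_t)\rangle,\qquad v(\pi):=\mathbb A\langle\sigma_t,F(x_t)\rangle,$$

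$$U_\rho(\pi):=\rho^{-1}\,\mathbb A\langle d_tp_t+(\rho-d_t)\sigma_t,F(x_t)\rangle .$$

**Definition 1** (Benchmarks). *The **selfless welfare**, the **optimal user payoff**, and the **selfish welfare** are, respectively,*

$$S(\rho):=\sup_{\Pi_\rho}W,\qquad U(\rho):=\sup_{\Pi_\rho}U_\rho,$$

$$V(\rho):=\lim_{\delta\downarrow0}\ \inf\{W(\pi):\pi\in\Pi_\rho,\ U_\rho(\pi)\ge U(\rho)-\delta\}.$$

**Definition 2** (Social welfare gap). *The gap per player is $\Delta(\rho):=S(\rho)-V(\rho)$.*

Thus the selfish advisor breaks ties against society. Let $W_0$ be the welfare of the null plan $d_t\equiv0$, and let $W^*:=\sup_x\langle x,F(x)\rangle$ be the optimal welfare. Our upper bounds pass through the monotone functions $U$ and $S$. Integrals involving $V$ may therefore be read as upper or lower integrals, whichever is less favorable.

## 3 ADOPTION CURVES: LAW AND CONVERSE

### 3.1 The Adoption Law

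The two objectives differ through a single quantity, the *sacrifice* that a plan asks of the guided players:

$$R(\pi):=\mathbb A\big[d_t\langle\sigma_t-p_t,F(x_t)\rangle\big].$$

**Lemma 1** (Selfish advice penalizes sacrifice). *Every $\pi\in\Pi_\rho$ satisfies $R(\pi)\ge0$ and*

$$U_\rho(\pi)=v(\pi)-\frac{R(\pi)}{\rho}=W(\pi)-\frac{R(\pi)}{\omega(\rho)}.\tag{1}$$

A selfish advisor thus maximizes total welfare minus a penalty whose weight is the reciprocal of the adoption odds.

**Theorem 3.1** (Adoption law). *In every game, $U\ge W_0$. For all $\rho<\rho'$, with $r:=\omega(\rho)/\omega(\rho')$,*

- *(L1) $0\le U(\rho)\le V(\rho)\le S(\rho)$ at every $\rho$, and $S$ is nondecreasing;*
- *(L2) $U(\rho')\ge(1-r)\,S(\rho)$;*
- *(L3) $U(\rho')\ge r\,U(\rho)+(1-r)\,V(\rho)$.*

Appendix B.1 proves both results. In particular, selfish advice is never worse for society than no advice, and the users' payoff never falls as adoption grows. By (L1) and (L2), multiplying the odds by $k$ lets the selfish advisor deliver a $1-1/k$ fraction of the earlier selfless welfare.

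### 3.2 Attainability of All Curves That Obey the Law

Fix $J=[\rho_0,\rho_1]\subset(0,1)$, possibly a single point. A triple $(\hat U,\hat V,\hat S)$ of continuous functions on $J$ is *admissible* if it satisfies (L1)–(L3). It is *strict* if in addition $0<\hat U<\hat V$ and the inequalities (L2) and (L3) are strict.

**Theorem 3.2** (There is no other law). *Let $(\hat U,\hat V,\hat S)$ be strict and let $0<c<\hat U(\rho_0)$. There is a game with one type, three actions, continuous payoffs, and a strictly dominant action in which, for every no regret learning rule,*

$$(U,V,S)=(\hat U,\hat V,\hat S)\ \text{ on }J,\qquad W_0=c,\qquad W^*=\hat S(\rho_1).$$

*Every admissible triple is a uniform limit of strict triples.*

The game is a social dilemma in which players can free ride or contribute in one of two ways. One way creates the most welfare but leaves contributors with nothing. The other creates less welfare and lets contributors share in it.

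**Corollary 3.1** (Every shape occurs). *Every nonnegative Lipschitz function on $J$ is the gap $\Delta$ of some game. At each fixed $\rho$, the supremum of $\Delta(\rho)/W^*$ over games is $1$.*

Appendix B.2 gives the proofs. Neither the single peak nor the pointwise decay found in the volunteer's dilemma is universal. The next section shows that a bound on the accumulated gap is.

## 4 WELFARE RESULTS

### 4.1 Selfish Advice as a Delay

An *adoption path* is a continuous, strictly increasing map $\rho:[0,H]\to(0,1)$. Adoption moves slowly relative to learning, so at time $\tau$ we evaluate the benchmarks at $\rho(\tau)$. We abbreviate $\omega(\rho(\tau))$ to $\omega(\tau)$, and likewise for $U$, $V$, $S$, and $\Delta$. The *delay* of the path is the unique solution of

$$D'(\tau)=\frac{\omega(\tau-D(\tau))}{\omega(\tau)},\qquad D(0)=0.\tag{2}$$

**Theorem 4.1** (Exact worst case cumulative gap). *Fix an adoption path.*

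*(i) For every game, every no regret learning rule, and every $\tau\le H$,*

$$\int_0^\tau V(s)\,ds\ \ge\ \int_0^{\tau-D(\tau)}S(s)\,ds .$$

*(ii) Over all games with $W^*>0$ and all no regret learning rules,*

$$\sup\ \frac1{W^*}\int_0^H\Delta(\tau)\,d\tau=D(H).$$

*The games of Theorem 3.2 approach this supremum under every learning rule.*

By time $\tau$, selfish advice has produced all the welfare that selfless advice would have produced by time $\tau-D(\tau)$. A classical model of technology diffusion is the logistic curve $\omega(\tau)=\omega(0)e^{\beta\tau}$ (Griliches, 1957), for which (2) has a closed form solution.

**Corollary 4.1** (Logarithmic delay). *Under logistic adoption, $D(\tau)=\beta^{-1}\log(1+\beta\tau)$. Equivalently, with $L:=\log[\omega(\rho_1)/\omega(\rho_0)]$,*

$$\sup\ \frac1{W^*}\int_{\rho_0}^{\rho_1}\Delta(\rho)\,\frac{d\rho}{\rho(1-\rho)}=\log(1+L).$$

Appendix B.3 proves the theorem and corollary. The best pointwise bound, $\Delta\le W^*$, would give only $L$. For example, while logistic adoption rises from 1% to 99%, the average gap is below $0.253\,W^*$ in every game. In some games it exceeds $0.252\,W^*$.

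### 4.2 A Budget for Inefficiency

Theorem 4.1 measures absolute losses over a bounded range of odds. We next measure relative losses over all adoption levels. Define

$$h(\kappa):=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa .$$

This is an increasing bijection of $[0,\infty)$. Let $\psi:=h^{-1}$.

**Theorem 4.2** (Inefficiency budget). *In every game with $W_0>0$,*

$$\int_0^1\psi\!\left(\log\frac{S(\rho)}{V(\rho)}\right)\frac{d\rho}{\rho(1-\rho)}\ \le\ \log\frac{W^*}{W_0}.\tag{3}$$

*The function $\psi$ is optimal at every point. If $\tilde\psi\ge0$ satisfies (3) in all games, then $\tilde\psi\le\psi$.*

The measure in (3) has infinite total mass, while the right side is finite. Hence, for each $\epsilon>0$, selfish advice attains a $1-\epsilon$ fraction of selfless welfare outside a set of log odds of finite length. For example, $\psi(\log4)=1$, so the log odds at which $V\le S/4$ have total length at most $\log(W^*/W_0)$. Appendix B.4 proves the theorem by interpolating between the two benchmarks with a Hopf–Lax formula.

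## 5 EXTENSIONS

### 5.1 Leaving Users and Rival Advisors

Since $W=\rho U_\rho+(1-\rho)v$, a user who leaves the selfish benchmark gains

$$\gamma(\rho):=\frac{V(\rho)-U(\rho)}{1-\rho}.$$

To model competition, divide the users among finitely many advisors with representative shares $\rho_j$ summing to $\rho$. Advisor $j$ chooses a plan in $\Pi_{\rho_j}$ and values the average payoff of its own users.

**Proposition 1** (Incentives to leave or deviate).

*(i) In every game, $\int_0^1\gamma(\rho)\,d\rho/\rho\le W^*-W_0$.*

*(ii) In every game there is a function $\eta\ge0$ with the following properties. If the rivals share, in proportion to their sizes, a plan with $U_\rho(\pi)\ge U(\rho)-\delta$, then no unilateral or joint deviation gains any of them more than $\eta(\rho)+\delta$. For all $\rho_0<\rho_1$,*

$$\int_{\rho_0}^{\rho_1}\eta(\rho)\,\frac{d\rho}{\rho}\le M\log\Big(1+\log\frac{\rho_1}{\rho_0}\Big).$$

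Suppose each newcomer is compensated at the rate $\gamma$ that prevails when she joins. By (i), the total cost $\int_0^1\gamma\,d\rho$ is at most the welfare gain from full adoption. By (ii), the selfish benchmark is an approximate equilibrium among any number of rivals, with small average error over a long range of $\log\rho$. Appendix C.1 gives the proof.

### 5.2 Finite Populations

Consider $N$ players of $K$ types over $T$ periods, with payoffs evaluated at the empirical state. Each player is independently a user with probability $\rho$, and membership stays fixed. A plan is a pair $(d,p)$ with $d\le\rho$. At the start, it selects each user independently with probability $d/\rho$. Selected users sample independently from $p$ in every period.

Everyone else runs a private algorithm, possibly with bandit feedback. These algorithms do not depend on $\rho$ or on which unguided players are users. Against adaptive opponents, each has expected regret at most $\epsilon T$ relative to every fixed action. Let $W$ be the expected payoff per player and period, and let $U_\rho$ be the users' expected total payoff per period divided by $N\rho$.

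Write $x^{i\to a}$ for the empirical state after player $i$ switches to action $a$. Let $\Lambda$ be the maximum, over action profiles, of

$$\sum_i\max_a\big|F_{\theta_i,a}(x^{i\to a})-F_{\theta_i,a}(x)\big|.$$

For Lipschitz $F$ and fixed type shares, $\Lambda$ is bounded independently of $N$. In a volunteer's dilemma with heterogeneous costs and benefits, only a sole volunteer contributes to the sum, so $\Lambda\le M$.

**Proposition 2** (Finite populations). *In this model (L2) holds exactly, and $V\ge U-e$, where*

$$e(\rho):=\epsilon+\frac{\Lambda}{N\rho}+M\sqrt{\frac{K}{N\rho}} .$$

*The upper bounds in Theorems 4.1 and 4.2 hold with $V$ replaced by $\min\{S,V+e\}$.*

Appendix C.2 gives the proof.

### 5.3 Advice That Never Settles

A game is *monotone* if $\langle x-y,F(x)-F(y)\rangle\le0$ for all $x,y$ (Hofbauer & Sandholm, 2009). Congestion games and the symmetric volunteer's dilemma are examples.

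**Proposition 3** (Fast advice). *Drop Assumption 2.*

*(i) In monotone games, Theorem 3.1 and the upper bounds of Section 4 still hold.*

*(ii) For all $\rho_0,\epsilon\in(0,1)$, there is a continuous game with payoffs in $[0,1]$ and exponential weights learners such that $\Delta(\rho)\ge1-\rho-2\epsilon$ for all $\rho\ge\rho_0$.*

In (ii), the selfish advisor keeps moving its users to a new convention before the others can follow. For small $\epsilon$, the integrated gap on $[\rho_0,1/2]$ then grows linearly in $L$. Assumption 2 therefore cannot be removed in general. Appendix C.3 gives the proof.

## 6 DISCUSSION AND CONCLUSION

Wider adoption limits the cost of selfish advice for a reason that is independent of the game. Non-users can do as well as any settled advice, and a larger advisor can reproduce any outcome of a smaller one. These two facts give the adoption law. Theorem 3.2 shows that the law captures every universal restriction on the three welfare curves, up to closure.

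The results have four limitations. First, the benchmarks are optimal plans, and we do not claim that a given training method finds them. Second, all types adopt at the same rate. Third, sharpness is relative to $W^*$, and the extremal games pay free riders up to $W^*/(1-\rho)$, so a tighter payoff cap can improve the bounds near full adoption. Fourth, Proposition 1 exhibits a good approximate equilibrium among rivals but does not bound the welfare of their other equilibria.

## A RELATED WORK

### A.1 Shared Advisors and Learning Opponents

The two benchmarks and the adoption question are due to Anonymous (2027). Their model has exactly $N\rho$ users in one group and restricts policies to a contribution regime. For that model their formulas are finer than our worst case bounds and do not follow from them.

Shaki et al. (2026) study competing providers who together guide all players. They prove a folk theorem and show that a provider's payoff has no universal comparative static in its share. Our law concerns the share of one advisor facing independent learners.

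Deng et al. (2019) show that a changing strategy can exploit no regret learners. The example in Proposition 3(ii) is close in spirit to the variable routing strategies of Jamróz et al. (2025) and the majority coordination example of Shaki et al. (2026).

### A.2 Partial Coordination and Welfare

The two observations behind Theorem 3.1 have precedents in specific models. In a price leadership model, d'Aspremont et al. (1983) show that outsiders earn more than cartel members and that members gain as the cartel grows. Carmona et al. (2023) analyze free riding in partially cooperative mean field games. Toso et al. (2024) let a larger fleet reproduce the flow induced by a smaller one, and use this to prove monotonicity of efficiency on parallel networks. Roughgarden (2004) bounds the performance of a selfless leader on parallel links.

Inequality (L2) is a resource augmentation bound in the tradition of Bulow & Klemperer (1996) and Roughgarden & Tardos (2002). The interpolation in Appendix B.4 is the classical Hopf–Lax formula (Evans, 2010), and we prove the property of it that we need. To our knowledge, the odds bound, the characterization, the delay equation, and the inefficiency budget are new.

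## B WELFARE PROOFS

### B.1 Proof of Lemma 1 and Theorem 3.1

*Proof.* By Assumption 2, $d_t\to d$ and $d_tp_t\to dp$ for some $d\ge0$ and $p\in X$. Payoffs are bounded, so

$$R(\pi)=d\,\mathbb A\langle\sigma_t-p,F(x_t)\rangle,$$

which is nonnegative by Assumption 1. The definitions give $W=v-R$ and $U_\rho=v-R/\rho$. This proves (1).

The null plan gives users $W_0$, so $U\ge W_0$. By (1), $W\ge U_\rho$ for every plan, so $V\ge U$. The rest of (L1) follows from the definitions and from $\Pi_\rho\subseteq\Pi_{\rho'}$.

The trajectory of a plan does not depend on $\rho$. Hence neither do $W(\pi)$ and $R(\pi)$. For $\pi\in\Pi_\rho$, (1) therefore gives

$$U(\rho')\ge U_{\rho'}(\pi)=r\,U_\rho(\pi)+(1-r)\,W(\pi).\tag{4}$$

Using $U_\rho(\pi)\ge0$ and taking the supremum over $\pi$ proves (L2). Taking $\pi$ with $U_\rho(\pi)\ge U(\rho)-\delta$ and letting $\delta\downarrow0$ proves (L3). □

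### B.2 Proof of Theorem 3.2 and Corollary 3.1

*Proof.* **The game.** The actions are $0,1,2$, and $F_2=F_1$ throughout. Describe a state by $z:=x_1+x_2$ and, when $z>0$, by $\alpha:=x_1/z$. For $z\in J$, set

$$F_1:=(1-\alpha)\hat U(z),\qquad F_0:=F_1+\frac{\alpha\hat S(z)+(1-\alpha)[\hat V(z)-\hat U(z)]}{1-z}.$$

For $z>\rho_1$, use the values at $(\rho_1,\alpha)$.

Let $M_0:=\max_\alpha F_0(\rho_0,\alpha)$, and choose an integer $n\ge1$ with $c+M_0/n<\hat U(\rho_0)$. For $z<\rho_0$, put $s:=z/\rho_0$ and

$$(F_0,F_1)(z,\alpha):=s^n\,(F_0,F_1)(\rho_0,\alpha)+(1-s^n)\,(c,0).$$

These payoffs are nonnegative and continuous on the simplex, including at $z=0$. They satisfy $F_0>F_1$ everywhere, so $F_0-F_1\ge\mu$ for some $\mu>0$.

**Reduction to states.** Define

$$u_\rho(x):=F_0(x)-\frac z\rho\,[F_0(x)-F_1(x)],\qquad w(x):=u_1(x)=\langle x,F(x)\rangle .$$

Let $e_0$ be the state in which everyone plays $0$. Assumption 1 with $y=e_0$ gives $\mu\,\mathbb A(1-\sigma_{t,0})\le0$. Hence $\mathbb A\|\sigma_t-e_0\|=0$, and $\tilde x_t:=d_tp_t+(1-d_t)e_0$ satisfies $\mathbb A\|x_t-\tilde x_t\|=0$.

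By uniform continuity, for each $\epsilon>0$ there is $\Gamma$ with $\|F(x)-F(x')\|\le\epsilon+\Gamma\|x-x'\|$. It follows that

$$U_\rho(\pi)=\mathbb A\,u_\rho(\tilde x_t),\qquad W(\pi)=\mathbb A\,w(\tilde x_t).\tag{5}$$

For $\pi\in\Pi_\rho$, the states $\tilde x_t$ lie in $X_\rho:=\{x:z\le\rho\}$, and constant plans attain every point of $X_\rho$. Thus $U(\rho)=\max_{X_\rho}u_\rho$, $S(\rho)=\max_{X_\rho}w$, and $W_0=c$.

**The optima.** Fix $\rho\in J$. For $z\in[\rho_0,\rho]$, let $r:=\omega(z)/\omega(\rho)$. Since $(1-r)(1-z)=1-z/\rho$, substitution gives

$$w=\alpha\hat S(z)+(1-\alpha)\hat V(z),$$

$$u_\rho=\alpha(1-r)\hat S(z)+(1-\alpha)\big[r\hat U(z)+(1-r)\hat V(z)\big].$$

On this range, (L1) shows that $w$ has maximum $\hat S(\rho)$. Strictness shows that $u_\rho\le\hat U(\rho)$, with equality only at $(z,\alpha)=(\rho,0)$. At that state, $w=\hat V(\rho)$.

For $z<\rho_0$ and any $\varrho\in[\rho_0,1]$,

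$$\begin{aligned}u_\varrho(z,\alpha)&\le s^n\big[u_\varrho(\rho_0,\alpha)+(1-s)M_0\big]+(1-s^n)c\\&\le s^n u_\varrho(\rho_0,\alpha)+(1-s^n)(c+M_0/n),\end{aligned}$$

where we used $ns^n(1-s)\le1-s^n$. By (L1) and (L3), $\hat U$ is nondecreasing, so $c+M_0/n<\hat U(\rho)\le\hat S(\rho)$. Taking $\varrho=\rho$ and $\varrho=1$ shows that these states are strictly suboptimal for both objectives.

Therefore $U=\hat U$ and $S=\hat S$ on $J$. For $z>\rho_1$, the welfare $w$ decreases in $z$, so $W^*=\hat S(\rho_1)$.

The maximizer of $u_\rho$ on the compact set $X_\rho$ is unique. Hence for each $\epsilon>0$ there is $\Gamma$ such that

$$|w(x)-\hat V(\rho)|\le\epsilon+\Gamma\,[\hat U(\rho)-u_\rho(x)]\qquad\text{on }X_\rho .$$

By (5), every plan with $U_\rho(\pi)\ge U(\rho)-\delta$ has welfare within $\epsilon+\Gamma\delta$ of $\hat V(\rho)$. Thus $V(\rho)=\hat V(\rho)$.

**Density.** The triple $(\omega,2\omega,2\omega)$ is strict, because $2r(1-r)<1$ and $2r-r^2<1$ for $0<r<1$. Conditions (L1)–(L3) are linear. Adding any positive multiple of this triple to an admissible triple therefore gives a strict triple. This proves Theorem 3.2.

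**The corollary.** Let $g\ge0$ be Lipschitz on $J$, and consider $(k\omega,\,2k\omega,\,2k\omega+g)$. For large $k$, the third function is increasing and $g<k\omega(\rho_0)/2$. Since $2r(1-r)\le1/2$, the triple is then strict, and its gap is $g$. For the second claim, take $J=\{\rho\}$ and the strict triple $(\epsilon,2\epsilon,1)$, and let $\epsilon\downarrow0$. □

### B.3 Proof of Theorem 4.1 and Corollary 4.1

*Proof.* **The delay equation.** With $q(\tau):=\tau-D(\tau)$, equation (2) becomes

$$q'(\tau)=1-\frac{\omega(q(\tau))}{\omega(\tau)},\qquad q(0)=0.$$

Extend $\omega$ by constants outside $[0,H]$. The right side is bounded and continuous, so a solution exists on $[0,H]$. It is nonincreasing in $q$, so the solution is unique. Since $q'<1$, we have $q(\tau)<\tau$ for $\tau>0$, and hence $q'(\tau)>0$. Thus $q$ is continuously differentiable and strictly increasing, with $0\le q(\tau)\le\tau$.

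**Upper bound.** By (L1) and (L2), $V(s)\ge U(s)\ge q'(s)\,S(q(s))$. Integrating and changing variables proves (i). It also gives

$$\int_0^H\Delta\ \le\ \int_0^H(S-U)\ \le\ \int_{q(H)}^H S\ \le\ W^*D(H).\tag{6}$$

**Lower bound.** We construct curves for which (6) is tight. Set $\hat S:=1$ on $[q(H),H]$. For $0<a\le q(H)$, define by a Stieltjes integral

$$\hat S(a):=\exp\left(-\int_a^{q(H)}\frac{d\omega(b)}{\omega(q^{-1}(b))-\omega(b)}\right).$$

The denominator is positive because $q^{-1}(b)>b$. Define $\hat S(0)$ as the monotone limit. Then $\hat S$ is continuous and nondecreasing. Put

$$\hat U(\tau):=\hat V(\tau):=\max_{0\le a\le\tau}\Big(1-\frac{\omega(a)}{\omega(\tau)}\Big)\hat S(a).$$

This function is continuous and nondecreasing, and it lies between $0$ and $\hat S$. These facts give (L1) and (L3), while (L2) holds by construction. Viewed as functions of $\rho$, the three curves therefore form an admissible triple.

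For $0<a<\tau$, the differential of $a\mapsto\log[(\omega(\tau)-\omega(a))\hat S(a)]$ is

$$\left[\frac{\mathbf 1\{a<q(H)\}}{\omega(q^{-1}(a))-\omega(a)}-\frac1{\omega(\tau)-\omega(a)}\right]d\omega(a),$$

where the first term is zero for $a\ge q(H)$. The bracket is positive for $a<q(\tau)$ and negative for $a>q(\tau)$. Hence the maximum is attained at $a=q(\tau)$, and $\hat V(\tau)=q'(\tau)\hat S(q(\tau))$. Consequently

$$\int_0^H(\hat S-\hat V)=\int_{q(H)}^H\hat S=D(H).$$

Theorem 3.2 supplies games whose curves converge uniformly to this triple and whose optimal welfare converges to $\hat S(H)=1$. This proves (ii).

**Logistic adoption.** Here (2) reads $D'=e^{-\beta D}$, so $e^{\beta D(\tau)}=1+\beta\tau$. Taking $\beta=1$ and $H=L$, and using $d\log\omega=d\rho/[\rho(1-\rho)]$, proves Corollary 4.1. □

### B.4 Proof of Theorem 4.2

*Proof.* **Interpolation.** Use the coordinate $t=\log\omega\in\mathbb R$, and let $f(t):=\log S$. This function is nondecreasing, with values in $[\log W_0,\log W^*]$.

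For $s>0$, let $\phi(s):=-\log(1-e^{-s})$. This function is positive and convex, and it tends to $0$ as $s\to\infty$. For $\kappa\ge0$,

$$h(\kappa)=\inf_{s>0}\,[\kappa s+\phi(s)],\tag{7}$$

with the infimum attained at $e^s=1+1/\kappa$ when $\kappa>0$. For $\lambda>0$, define

$$f_\lambda(t):=\sup_{s>0}\,[f(t-\lambda s)-\lambda\phi(s)],\qquad Q(t):=\int_0^1f_\lambda(t)\,d\lambda .$$

The function $f_\lambda(t)$ is nondecreasing in $t$ and nonincreasing in $\lambda$. It satisfies $\log W_0\le f_\lambda\le f$, where the lower bound follows by letting $s\to\infty$. Thus $Q$ is nondecreasing and

$$\int_{\mathbb R}Q'(t)\,dt\le\log(W^*/W_0).\tag{8}$$

By (L2) and (L1), $f_1\le\log U\le\log V$. It therefore suffices to show that $f-f_1\le h(Q')$ almost everywhere.

**A differential inequality.** Fix $s>0$ and $\delta\in(0,1)$. Given $s'>0$, use the trial value $(\lambda s'+\delta s)/(\lambda+\delta)$ in the definition of $f_{\lambda+\delta}(t+\delta s)$. Convexity of $\phi$ gives

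$$f_{\lambda+\delta}(t+\delta s)\ge f(t-\lambda s')-\lambda\phi(s')-\delta\phi(s).$$

Taking the supremum over $s'$ and integrating over $\lambda\in(0,1)$ yields

$$\int_\delta^{1+\delta}f_\lambda(t+\delta s)\,d\lambda\ge Q(t)-\delta\phi(s).$$

For $\lambda\le\delta$, the trial value $s$ gives $f_\lambda(t+\delta s)\ge f(t)-\delta\phi(s)$. For $\lambda\ge1$, we have $f_\lambda\le f_1$. Writing $\int_0^1=\int_\delta^{1+\delta}+\int_0^\delta-\int_1^{1+\delta}$, we obtain

$$\frac{Q(t+\delta s)-Q(t)}{\delta}\ \ge\ f(t)-f_1(t+\delta s)-(1+\delta)\phi(s).$$

At almost every $t$, the monotone function $Q$ is differentiable and the monotone function $f_1$ is continuous. At such a point, letting $\delta\downarrow0$ gives

$$f(t)-f_1(t)\le sQ'(t)+\phi(s)\qquad\text{for every }s>0.$$

By (7), $f-f_1\le h(Q')$ almost everywhere. Hence $\psi(\log(S/V))\le Q'$, and (8) proves (3).

**Optimality.** Fix $\ell\ge0$ and $\kappa>\psi(\ell)$, and let $b:=e^{-\ell}$. Since $e^{-h(\kappa)}<b$, we can choose $a$ with

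$$\max\{e^{-h(\kappa)},\ b/(1+\kappa)\}<a<b.$$

The triple $(a\omega^\kappa,\,b\omega^\kappa,\,\omega^\kappa)$ is strict on every interval $J$. Indeed, (L2) reduces to $a>(1-r)r^\kappa$, whose right side is at most $e^{-h(\kappa)}$ by (7). Condition (L3) reduces to $a(1-r^{1+\kappa})>b(1-r)r^\kappa$, which follows from $1-r^{1+\kappa}\ge(1+\kappa)(1-r)r^\kappa$.

Apply Theorem 3.2 on an interval of log odds length $L$, with $c=\hat U(\rho_0)/2$. In the resulting game, $\log(S/V)=\ell$ throughout $J$. Inequality (3) for $\tilde\psi$ then gives

$$L\,\tilde\psi(\ell)\le\kappa L+\log(2/a).$$

Let $L\to\infty$ and then $\kappa\downarrow\psi(\ell)$. □

## C PROOFS OF THE EXTENSIONS

### C.1 Proof of Proposition 1

*Proof.* (i) Since $(1-r)(1-\rho)=(\rho'-\rho)/\rho'$, condition (L3) gives

$$U(\rho')-U(\rho)\ge\frac{\rho'-\rho}{\rho'}\,\gamma(\rho).$$

Thus $U'(\rho)\ge\gamma(\rho)/\rho$ almost everywhere. The claim follows because $U$ is nondecreasing with values in $[W_0,W^*]$.

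(ii) Let $\bar v(\rho):=\sup_{\Pi_\rho}v$ and $\eta:=\bar v-U$. By (1), $\eta\ge0$. Any profile of the rivals' plans adds up to a plan $\pi'\in\Pi_\rho$. The users of advisor $j$ receive $v(\pi')-R_j/\rho_j$, where

$$R_j:=\mathbb A\big[d^j_t\langle\sigma_t-p^j_t,F(x_t)\rangle\big]\ge0$$

by the argument of Lemma 1. No profile therefore gives any advisor more than $\bar v(\rho)$. Proportional sharing of $\pi$ gives each advisor $U_\rho(\pi)$, which proves the bound on deviations.

For $\pi\in\Pi_\rho$ and $\rho'>\rho$, (1) gives $\rho'U_{\rho'}(\pi)=\rho U_\rho(\pi)+(\rho'-\rho)v(\pi)$. Hence

$$U(\rho')\ge(1-\rho/\rho')\,\bar v(\rho).$$

This is (L2) with $\bar v$ in place of $S$ and $\rho$ in place of $\omega$. The function $\bar v$ is nondecreasing and at most $M$. The argument for (6), applied along $\rho(\tau)=\rho_0e^\tau$, gives the integral bound. □

### C.2 Proof of Proposition 2

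*Proof.* Fix a plan $(d,p)$. Let $\xi_i$ indicate that player $i$ is guided, and let $\bar u_i$ be her time average payoff. The $\xi_i$ are independent Bernoulli$(d)$ variables, and the joint law of $\xi$ and play does not depend on $\rho$. Given $\xi$ and play, player $i$ is a user with probability

$$\xi_i+(1-\xi_i)\frac{\rho-d}{1-d}=\rho+\frac{(1-\rho)(\xi_i-d)}{1-d}.$$

Therefore

$$U_\rho=W+\frac{Z}{N(1-d)\,\omega(\rho)},\qquad Z:=\sum_i\mathbb E[(\xi_i-d)\bar u_i].\tag{9}$$

Neither $W$ nor $Z$ depends on $\rho$. Hence (4) holds, and so does (L2).

To bound $Z$, define

$$b_\theta:=\frac1T\sum_{t,a}p_{\theta,a}F_{\theta,a}(x_t),\qquad c_i:=\frac1T\sum_{t,a}p_{\theta_i,a}F_{\theta_i,a}(x_t^{i\to a}).$$

Then $b_\theta\in[0,M]$ and $\sum_i|c_i-b_{\theta_i}|\le\Lambda$. If $\xi_i=1$, independent sampling gives $\mathbb E[\bar u_i\mid\xi]=\mathbb E[c_i\mid\xi]$. If $\xi_i=0$, the regret bound gives $\mathbb E[\bar u_i\mid\xi]\ge\mathbb E[c_i\mid\xi]-\epsilon$. Hence

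$$Z\le Nd\epsilon+\Lambda+M\sum_\theta\mathbb E\Big|\sum_{i:\theta_i=\theta}(\xi_i-d)\Big|\le Nd\epsilon+\Lambda+M\sqrt{KNd},$$

where the last step uses the binomial variance and Cauchy–Schwarz.

Since $d\le\rho$ and $(1-d)\omega(\rho)\ge\rho$, equation (9) gives $U_\rho\le W+e(\rho)$ for every plan. Thus $V+e\ge U$.

It follows that $\tilde V:=\min\{S,V+e\}$ satisfies $\tilde V(\rho')\ge(1-r)S(\rho)$ for all $\rho<\rho'$. The upper bounds in Appendices B.3 and B.4 use only this inequality and the fact that $S$ is nondecreasing with values in $[W_0,W^*]$. □

### C.3 Proof of Proposition 3

*Proof.* (i) These results used Assumption 2 only to show that $R\ge0$. Let $\bar x:=\mathbb A x_t\in X$. Monotonicity gives

$$\mathbb A\langle x_t-\bar x,F(x_t)\rangle\le\mathbb A\langle x_t-\bar x,F(\bar x)\rangle=0.$$

By Assumption 1, $W\le\mathbb A\langle\bar x,F(x_t)\rangle\le v$. Hence $R=v-W\ge0$ for every plan.

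(ii) Take one type and $m\ge\max\{4/\rho_0,1/\epsilon\}$ actions, with payoffs

$$F_a(x):=(1-\epsilon x_a)\,\min\Big\{1,\ \frac2{\rho_0}\big(x_a-\max_{b\ne a}x_b\big)^+\Big\}.$$

Only the most popular action is paid. The learners play $\sigma_{t,a}\propto\exp(Y_{t,a}/\sqrt t)$, where $Y_{t,a}:=\sum_{s<t}F_a(x_s)$. Fix $\rho\ge\rho_0$.

Suppose first that all users always play action $1$. By induction, this action has the highest score, leads by at least $\rho$, and earns at least $1-\epsilon$ in every period. The learners converge to it, so $S(\rho)\ge1-\epsilon$.

Now suppose that in each period all users play an action $a_t$ of lowest score. We claim that scores always differ by at most $1$. If this holds at time $t$, then $\sigma_{t,a_t}\le1/m$, and $\sigma_{t,b}-\sigma_{t,a_t}\le2/m\le\rho_0/2$ for every $b$. Action $a_t$ therefore leads by at least $\rho_0/2$. It alone is paid, and it receives at most $1$, so the claim holds at time $t+1$. Users earn $1-\epsilon x_{t,a_t}$ in each period, which shows that

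$$U(\rho)\ge1-\epsilon(\rho+1/m).$$

Finally, consider any plan and let $\mu_t:=\max_a x_{t,a}$. In period $t$, every payoff is at most $1-\epsilon\mu_t$, and total welfare is at most $\mu_t$. A plan with $U_\rho(\pi)\ge U(\rho)-\delta$ therefore satisfies

$$W(\pi)\le\mathbb A\mu_t\le\rho+1/m+\delta/\epsilon .$$

Letting $\delta\downarrow0$ gives $V(\rho)\le\rho+\epsilon$. Hence $\Delta(\rho)\ge1-\rho-2\epsilon$. □
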